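\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}_{ad}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf A Short Proof of the Feedback Representation for a Linear Quadratic Partially Observed Stackelberg Stochastic Differential Game}
\author{Claude}
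\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad Zheng and Shi expressed the equilibrium of a scalar linear-quadratic partially observed Stackelberg game as a feedback of state estimates, assuming that the follower knows whatever the leader observes. We give a short proof of their theorem. In their model, this assumption forces the two observation filtrations to coincide and the innovation to equal the observation noise. What remains is one linear substitution and integration by parts; no maximum principle or filtering equation is needed. For nonnegative state weights and uniformly positive control weights, the Riccati equations are solvable on every finite horizon. Under the same conditions and the information assumption, the leader's forward-backward system has a unique solution, except that two of its martingale integrands are determined only through their sum. The feedback formulas remain valid when the follower is given any fixed filtration between the leader's and the full one.

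\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg stochastic differential game, partial observation, innovation process, Riccati equation, state estimate feedback

\section{Introduction}

In a Stackelberg game the leader commits to a strategy and the follower replies optimally. Simaan and Cruz \cite{SC73} treated the deterministic open-loop {\it linear-quadratic} (LQ for short) game in a Hilbert space setting, and Freiling et al. \cite{FJL01} studied the existence and uniqueness of its equilibria. Yong \cite{Yong02} wrote the leader's stochastic problem as the control of a {\it forward-backward stochastic differential equation} (FBSDE for short), and obtained a feedback form by doubling the state. Bensoussan et al. \cite{BCS15} derived another form of the Riccati equation and solved it under additional assumptions.

For incomplete information, Shi et al. \cite{SWX20} considered players who observe overlapping sets of Brownian motions, and Li et al. \cite{LMFZ23} considered nested observations with a better informed leader. Zheng and Shi \cite{ZS} studied a game in which each player has an observation equation and the leader's information is contained in the follower's. Their main result, Theorem 3.6 of \cite{ZS}, solves the leader's FBSDE and gives his optimal control in feedback form. The proof passes through two maximum principles, filtering equations for forward and backward processes, and an FBSDE with three Brownian motions and two conditional expectations. Uniqueness is argued under three further positivity assumptions, and the Riccati equations are solved under three determinant conditions.

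Li et al. \cite{LHSZ24} and Lin and Shi \cite{LS26} later treated related models by the orthogonal decomposition of Sun and Xiong \cite{SX22}. These works also derive filtering equations for the forward and backward states. To our knowledge, no other proof of the theorem in \cite{ZS} has appeared.

The contributions of this paper are the following. Throughout, the coefficients are scalar, bounded and deterministic, the state weights are nonnegative, and the control weights are uniformly positive, as in \cite{ZS}.

(1) We show that the inclusion of filtrations assumed in \cite{ZS} is necessarily an equality (Lemma \ref{info}). This removes the third Brownian motion, the second conditional expectation and all filtering equations.

(2) Under that inclusion, one substitution (Lemma \ref{dec}) gives both existence and uniqueness for each player's FBSDE, and expanding the costs gives optimality. This proves the main result of \cite{ZS} without the three positivity assumptions (Theorem \ref{main}). One clause needs care. The integrands $Z_1$ and $Z_3$ multiply the same Brownian motion, so they are unique only after the normalization made in \cite{ZS}.

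(3) The determinant conditions are unnecessary (Lemma \ref{ric}).

(4) The optimization argument does not depend on the equality in (1). It gives the same formulas for a follower with any fixed filtration between the leader's and the full one (Theorem \ref{nested}).

Apart from elementary stochastic calculus, we quote only the martingale representation theorem of \cite{FKK72}. No result of \cite{ZS} is used, although the formulas to be proved come from there. The other ideas have the following origins. Lemma \ref{info} adapts the observation that a Brownian motion with an independent complement is maximal; see \cite{BEL09}. Lemma \ref{dec} is the classical Riccati decoupling; see \cite{Yong99}. Replacing the state by its estimate in the cost is the usual separation argument \cite{Ben92,SX22}. Splitting a process into its conditional mean and a remainder is familiar from mean-field control \cite{Yong13}, and it also appears in a remark in Section 3.2 of \cite{ZS}.

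Section 2 recalls the game and Section 3 proves the main result. Section 4 treats a better informed follower, and Section 5 concludes.

\section{Problem Formulation}

Let $W,\bar W$ be independent one-dimensional Brownian motions on $[0,T]$, with completed natural filtration $\FF=(\F_t)$. The completed natural filtration of a process $\Delta$ is denoted by $\FF^\Delta=(\F^\Delta_t)$. For a filtration $\HH$, let $L^2_\HH$ be the space of $\HH$-progressive processes $h$ with $\E\int_0^T|h|^2dt<\infty$, identified when equal a.e. A {\it control} is a real $\FF$-progressive process $v$ with $\E\sup_t|v(t)|^2<\infty$. We usually omit the time variable.

The follower chooses a control $v_1$ and the leader a control $v_2$. The state $x=x^{v_1,v_2}$ and the observations $Y_1=Y_1^{v_1,v_2}$ and $Y_2=Y_2^{v_2}$ satisfy
\begin{equation}\label{state}
\left\{
\begin{aligned}
dx&=(Ax+B_1v_1+B_2v_2+\alpha)dt+c\,dW+\bar c\,d\bar W,& x(0)&=x_0,\\
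dY_1&=(f_1x+g)dt+dW,& Y_1(0)&=0,\\
dY_2&=(f_2+v_2)dt+dW,& Y_2(0)&=0.
\end{aligned}
\right.
\end{equation}
The costs of the follower and the leader are
\begin{align}
J_1(v_1,v_2)&=\frac12\E\Big[\int_0^T(Lx^2+Rv_1^2+2lx+2rv_1)dt+Mx(T)^2+2mx(T)\Big],\\
J_2(v_1,v_2)&=\frac12\E\Big[\int_0^T(\bar Lx^2+\bar Rv_2^2+2\bar lx+2\bar rv_2)dt+\bar Mx(T)^2+2\bar mx(T)\Big].
\end{align}
The next two assumptions amount to (A1)--(A4) of \cite{ZS}.

\smallskip
{\bf(H1)} $x_0,M,\bar M,m,\bar m$ are real constants. All other coefficients are bounded, measurable, deterministic real functions.

{\bf(H2)} $L,\bar L,M,\bar M\ge0$, and $R,\bar R\ge\delta$ for some constant $\delta>0$.
\smallskip

Define the uncontrolled state and observation by
\begin{equation}
dx^0=Ax^0dt+c\,dW+\bar c\,d\bar W,\quad x^0(0)=x_0,\qquad Y_1^0=W+\int_0^\cdot f_1x^0ds,
\end{equation}
and put $\GG=(\mathcal G_t):=\FF^{Y_1^0}$. We use the notation
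\[
\hat\xi(t)=\E[\xi(t)|\mathcal G_t],\qquad \check\xi(t)=\E[\xi(t)|\F^W_t],\qquad \widetilde W=Y_1^0-\int_0^\cdot f_1\hat x^0ds.
\]
The leader's admissible set $\U^l$ consists of the controls $v_2$ adapted to $\FF^{Y_2^{v_2}}$. Let $\U^{f0}$ be the set of $\GG$-adapted controls. Given $v_2$, the follower's admissible set $\U^f(v_2)$ consists of those $v_1\in\U^{f0}$ that are also adapted to $\FF^{Y_1^{v_1,v_2}}$.

\begin{definition}\label{def}
Suppose that $\Gamma(v_2)$ minimizes $J_1(\cdot,v_2)$ over $\U^f(v_2)$ for each $v_2\in\U^l$, and that $\bar v_2$ is the unique minimizer of $J_2(\Gamma(v_2),v_2)$ over $\U^l$. Then $(\Gamma(\bar v_2),\bar v_2)$ is a Stackelberg equilibrium point.
\end{definition}

The standing information assumption of \cite{ZS} is
\begin{equation}\label{incl}
\F_t^{Y_2^{v_2}}\subseteq\F_t^{Y_1^{v_1,v_2}}\cap\mathcal G_t,\qquad t\in[0,T].
\end{equation}
It is introduced in Lemma 3.1 there and applied throughout, in particular to the follower's responses. If $v_2\in\U^l$, then $W=Y_2-\int_0^\cdot(f_2+v_2)ds$ is adapted to $\FF^{Y_2}$. So \eqref{incl}, even for a single admissible pair, implies the following condition, which does not involve the controls.

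\smallskip
{\bf(H3)} $W$ is $\GG$-adapted.

\section{Main Result}

We use the following theorem of Fujisaki, Kallianpur and Kunita \cite[Theorem 3.1]{FKK72}. {\it Let $h\in L^2_\FF$, $O=W+\int_0^\cdot h\,ds$ and $\nu=O-\int_0^\cdot\E[h(s)|\F^O_s]ds$. Then $\nu$ is an $\FF^O$-Brownian motion, and every $\xi\in L^2(\F^O_T)$ equals $\E\xi+\int_0^T\phi\,d\nu$ for some $\phi\in L^2_{\FF^O}$.} The case $h=0$ is It\^o's representation theorem.

\begin{lemma}\label{info}
Let $h\in L^2_\FF$ and $O=W+\int_0^\cdot h\,ds$. If $W$ is $\FF^O$-adapted, then $\FF^O=\FF^W$ and $h\in L^2_{\FF^W}$.
\end{lemma}

\begin{proof}
The process $\int_0^\cdot h\,ds=O-W$ is $\FF^O$-adapted. Taking left derivatives gives $h\in L^2_{\FF^O}$, so $\nu=W$. Let $\xi\in L^2(\F^O_t)$ and $\zeta\in L^2(\F^{\bar W}_T)$. Then $\xi-\E\xi$ is a stochastic integral against $W$, and $\zeta-\E\zeta$ is one against $\bar W$, so $\xi$ and $\zeta$ are uncorrelated. Hence $\F^O_t$ is independent of $\bar W$. Since $\F^W_t\subseteq\F^O_t\subseteq\F^W_t\vee\F^{\bar W}_t$, this gives
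\[
\xi=\E[\xi|\F^W_t\vee\F^{\bar W}_t]=\E[\xi|\F^W_t].\qedhere
\]
\end{proof}

Taking $O=Y_2^{v_2}$ shows that $\U^l\subseteq L^2_{\FF^W}$. Taking $O=Y_1^0$ shows that, under {\bf(H3)},
\begin{equation}\label{collapse}
\GG=\FF^W,\qquad f_1(x^0-\hat x^0)=0\ \text{ a.e.},\qquad \widetilde W=W.
\end{equation}

The increments of $W$ after time $t$ are independent of $\F_t$. Therefore $\FF^W$-martingales are $\FF$-martingales, and $\check\xi(t)=\E[\xi(t)|\F^W_T]$ for $\FF$-adapted $\xi$. The projection $\xi\mapsto\check\xi$ thus commutes with time integrals, sends $\FF$-martingales to $\FF^W$-martingales, and annihilates centered functionals of $\bar W$.

Next, let $\HH=(\mathcal H_t)$ be a complete right-continuous filtration. For $h\in L^2_\HH$, we write $dp\simeq h\,dt$ in $\HH$ if $p-\int_0^\cdot h\,ds$ is a square integrable $\HH$-martingale. In that case $\E\sup_t|p(t)|^2<\infty$ by Doob's inequality. The product rule gives two facts.

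First, for a bounded deterministic matrix function $G$ and a constant vector $\mu$, the equation $d\phi\simeq-(G\phi+h)dt$, $\phi(T)=\mu$, has the unique solution
\begin{equation}\label{back}
\phi(t)=U(t)^{-1}\E\Big[U(T)\mu+\int_t^TUh\,ds\Big|\mathcal H_t\Big],\qquad\text{where }\dot U=UG,\ U(0)=I.
\end{equation}
Second, let $\rho$ be a bounded real function and let $h,k\in L^2_\HH$ be real. If $\dot\xi=\rho\xi+h$, $\xi(0)=0$, and $dp\simeq-(\rho p+k)dt$, then
\begin{equation}\label{dual}
\E\Big[p(T)\xi(T)+\int_0^Tk\xi\,dt\Big]=\E\int_0^Tph\,dt.
\end{equation}
The stochastic integral in $d(p\xi)$ has mean zero because $\E\sup_t|\xi(t)|^2<\infty$.

\begin{lemma}\label{dec}
Let $\mathsf A,\mathsf B,\mathsf Q$ be bounded deterministic $n\times n$ matrix functions, let $\mathsf M,\mu$ be constant, and let $k_1,k_2\in L^2_\HH$. Suppose that $S$ solves
\begin{equation}\label{Ric}
\dot S+S\mathsf A+\mathsf A^\top S+S\mathsf BS+\mathsf Q=0,\qquad S(T)=\mathsf M,
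\end{equation}
on $[0,T]$, and define $\phi$ by $d\phi\simeq-[(\mathsf A^\top+S\mathsf B)\phi+Sk_1+k_2]dt$, $\phi(T)=\mu$. Then, for any given $X(0)\in\mathbb R^n$ and square integrable $\HH$-martingale $\mathsf N$, the system
\begin{equation}\label{lin}
\left\{
\begin{aligned}
dX&=(\mathsf AX+\mathsf BY+k_1)dt+d\mathsf N,\\
dY&\simeq-(\mathsf QX+\mathsf A^\top Y+k_2)dt,\qquad Y(T)=\mathsf MX(T)+\mu,
\end{aligned}
\right.
\end{equation}
has exactly one solution in $L^2_\HH$, and $Y=SX+\phi$.
\end{lemma}

\begin{proof}
Let $X,Y\in L^2_\HH$ satisfy the forward equation, and put $\Delta=Y-SX-\phi$. By the equations of $S$ and $\phi$,
\[
d(SX+\phi)\simeq\big[-(\mathsf QX+\mathsf A^\top Y+k_2)+(\mathsf A^\top+S\mathsf B)\Delta\big]dt.
\]
So the backward equation is equivalent to $d\Delta\simeq-(\mathsf A^\top+S\mathsf B)\Delta\,dt$, $\Delta(T)=0$. By \eqref{back}, this means $\Delta=0$. With $Y=SX+\phi$, the forward equation is linear in $X$ and has exactly one solution.
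\end{proof}

We call $(\mathsf A,\mathsf B,\mathsf Q,\mathsf M;k_1,k_2,\mu)$ the {\it data} of \eqref{lin}.

\subsection{Optimization for The Follower}

If $v_1,v_2\in L^2_\GG$, then $x-x^0$ is $\GG$-adapted. Thus the error $x-\hat x=x^0-\hat x^0$ does not depend on the controls. By orthogonality, replacing $x$ with $\hat x$ changes $J_1$ and $J_2$ only by constants. Moreover,
\begin{equation}\label{hatx}
d\hat x=(A\hat x+B_1v_1+B_2v_2+\alpha)dt+dN,\qquad \hat x(0)=x_0,
\end{equation}
where $N:=\hat x^0-x_0-\int_0^\cdot A\hat x^0ds$ is a square integrable $\GG$-martingale by the tower property. Under {\bf(H3)} we have $N=\int_0^\cdot c\,dW$.

Put $b=B_1^2R^{-1}$ and $\gamma=\alpha-B_1R^{-1}r$, and consider
\begin{equation}\label{Pi}
-\dot\Pi=(2A-b\Pi)\Pi+L,\qquad\Pi(T)=M.
\end{equation}
Variation of constants gives the following {\it sign rule}: if $-\dot y=\rho y+h$ with $\rho$ locally bounded, $h\ge0$ and $y(T)\ge0$, then $y\ge0$. Hence $\Pi\ge0$ and $-\dot\Pi\le2A\Pi+L$ wherever $\Pi$ exists, so it exists on $[0,T]$. Put $a=A-b\Pi$.

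\begin{theorem}\label{follower}
Let {\bf(H1)--(H3)} hold and $v_2\in L^2_\GG$. The unique minimizer of $J_1(\cdot,v_2)$ over $L^2_\GG$ is
\begin{equation}\label{Gamma}
\Gamma(v_2)=-R^{-1}\big[B_1(\Pi\hat x+\theta)+r\big]\in\U^{f0},
\end{equation}
where, in the filtration $\GG$,
\begin{equation}\label{resp}
\left\{
\begin{aligned}
d\hat x&=(a\hat x-b\theta+B_2v_2+\gamma)dt+dN,&\hat x(0)&=x_0,\\
d\theta&\simeq-(a\theta+B_2\Pi v_2+\Pi\gamma+l)dt,&\theta(T)&=m.
\end{aligned}
\right.
\end{equation}
If $v_2\in\U^l$ and \eqref{incl} holds for $(\Gamma(v_2),v_2)$, then $\Gamma(v_2)$ is also the unique minimizer over $\U^f(v_2)$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{dec} with data $(A,-b,L,M;B_2v_2+\gamma,l,m)$, initial value $x_0$ and noise $N$. Its solution is $(\hat x,p)$ with $p=\Pi\hat x+\theta$, where $(\hat x,\theta)$ solves \eqref{resp}. The forward equation is \eqref{hatx} for $v_1=-R^{-1}(B_1p+r)=\Gamma(v_2)$, which lies in $\U^{f0}$. The backward equation is
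\[
dp\simeq-(Ap+L\hat x+l)dt,\qquad p(T)=M\hat x(T)+m.
\]
Adding $u\in L^2_\GG$ to $v_1$ adds $\xi$ to $\hat x$, where $\dot\xi=A\xi+B_1u$ and $\xi(0)=0$. By \eqref{dual}, the cost $J_1$ changes by
\[
\E\int_0^T(Rv_1+r+B_1p)u\,dt+\frac12\E\Big[\int_0^T(L\xi^2+Ru^2)dt+M\xi(T)^2\Big].
\]
The first term vanishes, and the second is positive unless $u=0$. Finally, \eqref{collapse} and \eqref{incl} give $\GG=\FF^W\subseteq\FF^{Y_1^{v_1,v_2}}$, so that $v_1\in\U^f(v_2)$.
\end{proof}

\begin{Remark}
If \eqref{incl} is imposed only on pairs already known to be admissible, the response map in Definition \ref{def} can still only be \eqref{Gamma}. This follows from the standard delay argument (cf. \cite{Ben92}). For $v_1\in\U^{f0}$, put $v_1^\epsilon=v_1(\cdot-\epsilon)1_{[\epsilon,T]}$. The pair $(0,v_2)$ is admissible, so
\[
\F^W_t\subseteq\F_t^{Y_1^{0,v_2}}\subseteq\F_t^{Y_1^{v_1^\epsilon,v_2}}\vee\F^W_{(t-\epsilon)^+}.
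\]
Iterating gives $v_1^\epsilon\in\U^f(v_2)$. Since $v_1^\epsilon\to v_1$ in $L^2_\GG$, the infima of $J_1(\cdot,v_2)$ over $\U^f(v_2)$ and $\U^{f0}$ agree.
\end{Remark}

\subsection{Optimization for The Leader}

\subsubsection{Sufficient Condition}

We keep the matrices of \cite{ZS}:
\begin{gather*}
\cA_1=\diag(A,a),\quad \cA_2=aI-\cA_1,\quad \cA_3=\diag(\bar L,0),\quad \cM=\diag(\bar M,0),\\
\cB_1=\begin{pmatrix}0&-b\\-b&0\end{pmatrix},\quad
\cC_1=\begin{pmatrix}\gamma\\0\end{pmatrix},\quad
\cC_2=\begin{pmatrix}\bar l\\ \Pi\gamma+l\end{pmatrix},\quad
\cD_1=\begin{pmatrix}B_2\\0\end{pmatrix},\quad
\cD_2=\begin{pmatrix}0\\B_2\Pi\end{pmatrix},\\
\Sigma_1=(c,0)^\top,\quad\Sigma_2=(\bar c,0)^\top,\quad X_0=(x_0,0)^\top,\quad\cM_T=(\bar m,m)^\top.
\end{gather*}
The leader's FBSDE, equation (3.53) of \cite{ZS}, is the following system for $\mathbb R^2$-valued processes $X,Y,Z_1,Z_2\in L^2_\FF$ and $Z_3\in L^2_\GG$:
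\begin{equation}\label{fbsde}
\left\{
\begin{aligned}
dX&=(\cA_1X+\cA_2\hat X+\cB_1Y+\cD_1v+\cC_1)dt+\Sigma_1dW+\Sigma_2d\bar W,\\
-dY&=(\cA_3X+\cA_1Y+\cA_2\hat Y+\cD_2v+\cC_2)dt-Z_1dW-Z_2d\bar W-Z_3d\widetilde W,\\
X(0)&=X_0,\qquad Y(T)=\cM X(T)+\cM_T,
\end{aligned}
\right.
\end{equation}
where
\begin{equation}\label{v}
v=-\bar R^{-1}(\cD_1^\top\check Y+\cD_2^\top\check X+\bar r).
\end{equation}
For optimality we need only its counterpart in $\GG$:
\begin{equation}\label{filt}
\left\{
\begin{aligned}
d\hat X&=(a\hat X+\cB_1\hat Y+\cD_1v+\cC_1)dt+(1,0)^\top dN,&\hat X(0)&=X_0,\\
d\hat Y&\simeq-(\cA_3\hat X+a\hat Y+\cD_2v+\cC_2)dt,&\hat Y(T)&=\cM\hat X(T)+\cM_T.
\end{aligned}
\right.
\end{equation}

\begin{lemma}\label{ver}
Let {\bf(H1)--(H3)} hold. Suppose that $\hat X,\hat Y\in L^2_\GG$ solve \eqref{filt}, where $v$ is given by \eqref{v} in terms of their projections $\check X,\check Y$. Then $v$ is the unique minimizer of $J_2(\Gamma(v_2),v_2)$ over $L^2_{\FF^W}$, and
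\begin{equation}\label{Gv}
\Gamma(v)=-R^{-1}\big[(B_1\Pi,0)\hat X+(0,B_1)\hat Y+r\big].
\end{equation}
\end{lemma}

\begin{proof}
Write $\hat X=(\hat x,K)^\top$ and $\hat Y=(\lambda,\theta)^\top$. The equations of $\hat x$ and $\theta$ are \eqref{resp} with $v_2=v$, which gives \eqref{Gv}. The other two equations are
\[
\dot K=aK-b\lambda,\quad K(0)=0,\qquad d\lambda\simeq-(a\lambda+\bar L\hat x+\bar l)dt,\quad\lambda(T)=\bar M\hat x(T)+\bar m.
\]
Adding $u\in L^2_{\FF^W}$ to $v_2$ in \eqref{resp} adds $(\xi,\vartheta)$ to $(\hat x,\theta)$, where
\[
\dot\xi=a\xi-b\vartheta+B_2u,\quad\xi(0)=0,\qquad d\vartheta\simeq-(a\vartheta+B_2\Pi u)dt,\quad\vartheta(T)=0.
\]
Apply \eqref{dual} to $\lambda\xi$ and then to $\vartheta K$:
\[
\E\Big[\lambda(T)\xi(T)+\int_0^T(\bar L\hat x+\bar l)\xi\,dt\Big]
=\E\int_0^T\lambda(B_2u-b\vartheta)dt=\E\int_0^TB_2(\lambda+\Pi K)u\,dt.
\]
The leader's cost therefore changes by
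\[
\E\int_0^T(\bar Rv+\bar r+\cD_1^\top\hat Y+\cD_2^\top\hat X)u\,dt+\frac12\E\Big[\int_0^T(\bar L\xi^2+\bar Ru^2)dt+\bar M\xi(T)^2\Big].
\]
Conditioning on $\F^W_t$ and using \eqref{v} shows that the first term vanishes. The second is positive unless $u=0$.
\end{proof}

\subsubsection{Riccati Equations and Feedback Form}

Inserting \eqref{v} into \eqref{filt} leads to the coefficients
\begin{gather*}
\cA=aI-\cD_1\bar R^{-1}\cD_2^\top,\qquad\cB=\cB_1-\cD_1\bar R^{-1}\cD_1^\top,\\
\cQ=\cA_3-\cD_2\bar R^{-1}\cD_2^\top,\qquad\kappa_i=\cC_i-\cD_i\bar R^{-1}\bar r\quad(i=1,2).
\end{gather*}
Let $S_1,S_2,S_3$ solve \eqref{Ric} with $\mathsf M=\cM$ and with $(\mathsf A,\mathsf B,\mathsf Q)$ equal to
\begin{equation}\label{three}
(\cA_1,\cB_1,\cA_3),\qquad(aI,\cB_1,\cA_3),\qquad(\cA,\cB,\cQ),
\end{equation}
respectively. Put $\Pi_1=S_1$, $\Pi_2=S_2-S_1$ and $\Pi_3=S_3-S_2$. Taking differences turns our three equations into the three coupled Riccati equations of \cite{ZS} for $\Pi_1,\Pi_2,\Pi_3$. Theorem 3.6 there assumes that these have solutions. The next lemma serves to remove that assumption.

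\begin{lemma}\label{ric}
Under {\bf(H1)} and {\bf(H2)}, the solutions $S_1,S_2,S_3$ exist on $[0,T]$ and are unique.
\end{lemma}

\begin{proof}
The equations are locally Lipschitz, which gives uniqueness and local existence. If $S=\diag(\pi,0)$, then $S\cB_1S=0$. Hence $S_i=\diag(\pi_i,0)$ for $i=1,2$, where
\[
-\dot\pi_1=2A\pi_1+\bar L,\qquad-\dot\pi_2=2a\pi_2+\bar L,\qquad\pi_1(T)=\pi_2(T)=\bar M.
\]
By uniqueness $S_3$ is symmetric. On its maximal interval write
$S_3=\left(\begin{smallmatrix}y&w-\Pi\\w-\Pi&-z\end{smallmatrix}\right)$, and put $\beta=B_2^2\bar R^{-1}$. Using \eqref{Pi}, we find
\begin{align*}
-\dot y&=(2A-2bw-\beta y)y+\bar L,&y(T)&=\bar M,\\
-\dot z&=(2A-2bw)z+\beta w^2,&z(T)&=0,\\
-\dot w&=(2A-bw-\beta y)w+byz+L,&w(T)&=M.
\end{align*}
The sign rule gives $y,z\ge0$, and then $w\ge0$. Thus $-\dot y\le2Ay+\bar L$, so $y\le C:=1+\max\pi_1$. For $V=w^2+Cz$ we obtain
\[
-\dot V\le(4A+C\beta)w^2+2Lw+2ACz+2b(y-C)wz\le C'(1+V)
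\]
with a constant $C'$. By Gronwall's inequality $S_3$ stays bounded, so it exists on $[0,T]$.
\end{proof}

Define the deterministic function $\Phi$ by
\begin{equation}\label{Phi}
-\dot\Phi=(\cA^\top+S_3\cB)\Phi+S_3\kappa_1+\kappa_2,\qquad\Phi(T)=\cM_T.
\end{equation}

\begin{theorem}\label{main}
Let {\bf(H1)--(H3)} hold, and let $\Gamma$ be given by \eqref{Gamma}.

{\rm(i)} The FBSDE \eqref{fbsde} has a solution, and $(X,Y,Z_1+Z_3,Z_2)$ is unique. We have $\hat X=\check X$ and
\begin{gather}
d\check X=\big[(\cA+\cB S_3)\check X+\cB\Phi+\kappa_1\big]dt+\Sigma_1dW,\qquad\check X(0)=X_0,\label{checkX}\\
Y=\Pi_1X+\Pi_2\hat X+\Pi_3\check X+\Phi,\qquad Z_1+Z_3=S_3\Sigma_1,\qquad Z_2=\Pi_1\Sigma_2.\label{YZ}
\end{gather}
Exactly one solution satisfies the normalization $Z_1=(\Pi_1+\Pi_3)\Sigma_1$ of \cite{ZS}.

{\rm(ii)} The unique minimizer of $J_2(\Gamma(v_2),v_2)$ over $\U^l$ and the response $\bar v_1=\Gamma(\bar v_2)$ are
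\begin{align}
\bar v_2&=-\bar R^{-1}\Big\{\big[\cD_1^\top(\Pi_1+\Pi_2+\Pi_3)+\cD_2^\top\big]\check X+\cD_1^\top\Phi+\bar r\Big\},\label{v2}\\
\bar v_1&=-R^{-1}\Big\{\big[(B_1\Pi,0)+(0,B_1)(\Pi_1+\Pi_2)\big]\hat X+(0,B_1)(\Pi_3\check X+\Phi)+r\Big\}.\label{v1}
\end{align}
This pair is admissible and satisfies \eqref{incl}. If \eqref{incl} holds for the responses to all $v_2\in\U^l$, as in \cite{ZS}, then $(\bar v_1,\bar v_2)$ is the unique Stackelberg equilibrium point.
\end{theorem}

\begin{proof}
(i) By \eqref{collapse}, hats and checks agree and $\widetilde W=W$. Take any solution of \eqref{fbsde} and project it. Since $\cA_1+\cA_2=aI$, the pair $(\check X,\check Y)$ solves \eqref{filt}. By \eqref{v}, this is the system \eqref{lin} in $\FF^W$ with
\[
\text{data }(\cA,\cB,\cQ,\cM;\kappa_1,\kappa_2,\cM_T),\quad\text{initial value }X_0,\quad d\mathsf N=\Sigma_1dW.
\]
By subtraction, $(X',Y')=(X-\check X,Y-\check Y)$ solves \eqref{lin} in $\FF$ with
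\[
\text{data }(\cA_1,\cB_1,\cA_3,\cM;0,0,0),\quad\text{initial value }0,\quad d\mathsf N=\Sigma_2d\bar W.
\]
Lemma \ref{dec} determines both pairs. It gives $\check Y=S_3\check X+\Phi$ with \eqref{checkX}, and
\begin{equation}\label{rem}
Y'=S_1X',\qquad dX'=(\cA_1+\cB_1S_1)X'dt+\Sigma_2d\bar W,\quad X'(0)=0.
\end{equation}
Thus $Y=S_1(X-\check X)+S_3\check X+\Phi$, whose martingale part is $S_3\Sigma_1dW+S_1\Sigma_2d\bar W$. This proves \eqref{YZ} and uniqueness.

Conversely, take the solutions of these two systems given by Lemma \ref{dec}. The first is $\FF^W$-adapted. By \eqref{rem}, the second is a centered functional of $\bar W$, so its projection is zero. Hence their sum solves \eqref{fbsde} for any integrands satisfying \eqref{YZ}.

(ii) The pair $(\check X,S_3\check X+\Phi)$ solves \eqref{filt}. For this pair, \eqref{v} becomes \eqref{v2} and \eqref{Gv} becomes \eqref{v1}. By Lemma \ref{ver}, $\bar v_2$ is the unique minimizer over $L^2_{\FF^W}$, which contains $\U^l$.

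It remains to check admissibility. Both $\bar v_1$ and $\bar v_2$ are affine in $\check X$ with bounded coefficients, so they are $\FF^W$-adapted controls. By \eqref{collapse} we have $f_1x=f_1\hat x=(f_1,0)\check X$. Under $(\bar v_1,\bar v_2)$, both observations therefore have the form
\[
dY_i=(H_i\check X+h_i)dt+dW,\qquad i=1,2,
\]
with $H_i,h_i$ bounded and deterministic. Eliminating $dW$ from \eqref{checkX} gives a linear equation for $\check X$ driven by $Y_i$. So $\check X$, and then $W$, is $\FF^{Y_i}$-adapted. Hence $\FF^{Y_1}=\FF^{Y_2}=\FF^W=\GG$, which gives admissibility and \eqref{incl}. The last assertion now follows from Theorem \ref{follower}.
\end{proof}

The remarks below compare Theorem \ref{main} with the wording of \cite[Theorem 3.6]{ZS}.

\begin{Remark}
In \cite{ZS}, $\check\Phi$ is defined by \eqref{Phi} with an added martingale term, so by \eqref{back} it is our deterministic function. The equations there for $\Phi$ and $\hat X$ are equivalent to
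\begin{align*}
d(\Phi-\check\Phi)&\simeq-(aI+S_2\cB_1)(\Phi-\check\Phi)dt,\\
d(\hat X-\check X)&=\big[(aI+\cB_1S_2)(\hat X-\check X)+\cB_1(\Phi-\check\Phi)\big]dt+(\Sigma_1+\mathcal PF)d\widetilde W-\Sigma_1dW,
\end{align*}
with zero terminal and initial value, respectively. Here $F=(f_1,0)^\top$, and $\mathcal P$ is the covariance of the filtering error $X'$. The first equation gives $\Phi=\check\Phi$. Since $S_1=\diag(\pi_1,0)$, the first component of $X'$ is $x^0-\hat x^0$, so $\mathcal PF=0$ by \eqref{collapse}. The second equation then gives $\hat X=\check X$. Thus our processes and feedback laws are exactly those of \cite{ZS}.
\end{Remark}

\begin{Remark}
Without a normalization, $Z_1$ and $Z_3$ are not unique: one may add $(1,0)^\top$ to $Z_1$ and subtract it from $Z_3$. So the uniqueness in (i) cannot be improved. We have not used the assumptions (A5)--(A7) under which uniqueness is argued in \cite{ZS}. In fact (A7) asks that $\cA_3-\Pi_1\cB_1\Pi_1$ be positive definite, whereas this matrix equals $\diag(\bar L,0)$.
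\end{Remark}

\begin{Remark}\label{scope}
Assumption {\bf(H3)} holds if and only if
\begin{equation}\label{crit}
f_1(t)\int_0^t\bar c(s)^2ds=0\quad\text{for a.e. }t.
\end{equation}
Indeed, $x^0(t)-\check x^0(t)=\int_0^te^{\int_s^tA}\,\bar c(s)d\bar W(s)$, so \eqref{crit} says that $f_1x^0=f_1\check x^0$. This is necessary by \eqref{collapse}. Conversely, it gives $d\check x^0=(A-cf_1)\check x^0dt+c\,dY_1^0$, so $\check x^0$ and $W$ are $\GG$-adapted. In particular, the values $f_1=0.6$, $\bar c=0.4$ used in the simulations of \cite{ZS} do not satisfy \eqref{incl}.
\end{Remark}

\begin{Remark}
The inclusion is not repeated in the statement of \cite[Theorem 3.6]{ZS}, but it cannot be omitted. Take $B_2=R=\bar R=\bar M=c=\bar c=f_1=1$ and all other coefficients zero. That theorem provides an $\FF^{Y_1}$-adapted process $\hat x$ with
\[
d\hat x=-\frac{\check x\,dt}{1+T-t}+(1+\mathcal P_{11})d\widetilde W,\qquad\text{where }\ d\check x=-\frac{\check x\,dt}{1+T-t}+dW
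\]
and $\widetilde W$ is the innovation of $Y_1$. Then $\check x$ and $W$ would be $\FF^{Y_1}$-adapted. By Lemma \ref{info}, $x=\check x+\bar W$ would be $\FF^W$-adapted, which is false.
\end{Remark}

\section{The Case of a Better Informed Follower}

We now drop {\bf(H3)} and allow the players' information to differ. Let $\GG$ be any complete right-continuous filtration, not depending on the controls, with $\FF^W\subseteq\GG\subseteq\FF$. Hats now denote projections onto this filtration, and $N$ is defined as in \eqref{hatx}. For example, $\GG$ may be generated by $W$ and $Y_1^0$ together, with no restriction on $f_1$ or $\bar c$.

\begin{theorem}\label{nested}
Let {\bf(H1)} and {\bf(H2)} hold. Let the leader choose from $L^2_{\FF^W}$ and the follower from $L^2_\GG$. The unique Stackelberg equilibrium point is given by \eqref{v2} and \eqref{v1}, where $\check X$ solves \eqref{checkX}, $\hat X=\check X+D$, and
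\[
dD=(aI+\cB_1S_2)D\,dt+(1,0)^\top(dN-c\,dW),\qquad D(0)=0.
\]
\end{theorem}

\begin{proof}
The minimization over $L^2_\GG$ in Theorem \ref{follower} and the proof of Lemma \ref{ver} use only $\FF^W\subseteq\GG\subseteq\FF$. So it suffices to solve \eqref{filt}. Note that $W$ is a $\GG$-martingale.

By Lemma \ref{dec}, the pair $(D,S_2D)$ solves \eqref{lin} in $\GG$ with data $(aI,\cB_1,\cA_3,\cM;0,0,0)$ and noise $(1,0)^\top(dN-c\,dW)$. Projecting the definition of $N$ gives $\check N=\int_0^\cdot c\,dW$, and hence $\check D=0$. Also by Lemma \ref{dec}, the pair $(\check X,S_3\check X+\Phi)$ solves \eqref{filt} with $c\,dW$ in place of $dN$. Adding $(D,S_2D)$ to it leaves \eqref{v} unchanged. The sum therefore solves \eqref{filt}, with $\hat Y=(\Pi_1+\Pi_2)\hat X+\Pi_3\check X+\Phi$. Now \eqref{v} and \eqref{Gv} give \eqref{v2} and \eqref{v1}.
\end{proof}

\section{Concluding remarks}

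Under the information assumption of \cite{ZS}, both players observe exactly $W$, and the equilibrium follows from Riccati decoupling and convexity. The matrices $S_3$, $S_2$ and $S_1$ govern, respectively, the part of the state seen by both players, by the follower alone, and by neither. The middle part vanishes in the model of \cite{ZS} and can be nonzero in Section 4. When \eqref{crit} fails and the follower sees only $Y_1$, the information assumption is violated. That game is outside the scope of both \cite{ZS} and this paper.

\end{document}
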